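\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Multirate Tubes: Near-Optimal Min-Max MPC of Linear Size\\ for Linear Systems of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System level tube model predictive control (MPC) keeps its number of variables linear in the horizon by using Toeplitz system responses, whereas exact min-max feedback MPC grows exponentially. This paper shows that linear size is compatible with arbitrarily small conservatism, uniformly in the dynamics. We consider stabilizable linear time-invariant systems with $n$ states, bounded additive disturbances, time-varying convex constraints inside a unit ball, normalized convex costs, and a robustly invariant terminal set. We construct a convex program with $r\le(2^n/\eps)^{O(n^2)}$ state-input pairs per time step. It is feasible whenever any causal policy is, and its value is at most the min-max cost. Every feasible point yields a policy that meets the constraints up to $\eps$ and the predicted cost up to $\eps$ per step. The bound on $r$ is very large, but it does not depend on the horizon, the system matrices, or the disturbance set. If constant constraints contain a finite impulse response tube with relative margin $\mu$, a tightened version is exactly safe and recovers any prescribed fraction below one of the optimal region of attraction. For Toeplitz tubes, the sharp worst-case fraction is $\mu$.
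\end{abstract}

\section{INTRODUCTION}
Robust model predictive control (MPC) ideally optimizes over all causal feedback policies. For linear systems with additive polytopic disturbances, this min-max problem is a convex program on a scenario tree, whose size is exponential in the horizon $N$ \cite{Scokaert}. Tube methods reduce the size by restricting the policy. A fixed tube controller needs $O(N)$ variables \cite{Chisci,Mayne}, while affine disturbance feedback \cite{Goulart} and parameterized tubes \cite{PTMPC} need $O(N^2)$. Sieber et al.\ \cite{SLTMPC,SLDRS} optimize the tube controller online with $O(N)$ variables by making the system responses Toeplitz. In \cite{SLDRS}, they also impose a finite impulse response (FIR), so that finitely many system level disturbance reachable sets (SL-DRS) contain all future errors.

These designs raise the question of how much conservatism a convex program of linear size must have. A natural attempt to remove it is to round the reachable set to a polytope of fixed complexity at every step. However, the rounding errors accumulate over the slowest time constant of the system. The resolution that this argument requires therefore grows without bound when the plant is stiff, weakly actuated, or sampled quickly. We show that this growth can be avoided.

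\textit{Contributions:} We treat linear time-invariant systems with additive disturbances under the convexity, normalization, and terminal conditions of Assumption~\ref{as:main}. For a fixed state dimension and accuracy, we approximate the full min-max problem by a convex program with a bounded number of state-input pairs per time step (Theorem~\ref{th:main}). The comparison is with all causal policies, and the bound is the same for all system matrices and disturbance sets. Constraints and costs may vary along the horizon and may be changed online. The only plant-dependent preparation consists of a Riccati equation, a Schur decomposition, and support function values of the disturbance set. For SL-DRS that leave a margin in the constraints, we obtain an exactly safe controller with a nearly maximal region of attraction (Corollary~\ref{co:roa}), and we determine the worst-case loss of Toeplitz tubes (Proposition~\ref{pr:toep}). The constant in the size bound is far too large for direct implementation. The result concerns what linear-size formulations can achieve.

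\textit{Related Work:} Striped tubes \cite{Striped} and deadbeat tubes \cite{Schildbach} use restrictions similar to those of \cite{SLDRS}, and system level tubes were extended to model uncertainty in \cite{Filter}. Affine policies are optimal for a class of scalar problems, but not in general \cite{BIP}. The closest formulation is configuration-constrained tube MPC \cite{CCTMPC}, which has linear size and produces nonlinear policies. Its conservatism depends on a template polytope, and we know of no bound on the required template that is uniform in the dynamics. Dual dynamic programming converges to the optimum of multistage problems \cite{RDDP}. Its complexity bounds \cite{Lan,ZhangSun} can be linear in the horizon, but they involve Lipschitz constants of value functions, which depend on the dynamics.

Our proof borrows three ideas. The first is the extremal shift rule of Krasovskii and Subbotin \cite{KS}, which is related to Blackwell approachability \cite{Blackwell}. The second is to summarize a fast game by a scalar payoff, as in singularly perturbed differential games \cite{Gaitsgory}, although we assume no separation of time scales. The third is the use of triangular balanced realizations \cite{TIB}.

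Section~\ref{sec:pre} states the problem. Section~\ref{sec:tubes} constructs the tubes, Section~\ref{sec:mpc} applies them to MPC, and Section~\ref{sec:toep} compares them with Toeplitz tubes. Section~\ref{sec:con} concludes.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Notation and Basic Definitions}
We write $\|\cdot\|$ for the Euclidean norm and $\oplus$ for the Minkowski sum. An interval $I$ is a finite set of consecutive integers, and $|I|$ is its cardinality. A $\zeta$-net of a sphere is a subset within distance $\zeta$ of each of its points. For $\zeta\le1$, the unit sphere of $\R^k$ has a $\zeta$-net with at most $(3/\zeta)^k$ elements. Constants hidden in exponents are absolute.

\begin{definition}[Width]
A program has width $r$ if its variables are divided into consecutive stages, one per time instant, and each stage has at most $r$ vector variables, $r$ scalar variables, and $r$ linear inequalities. Each inequality involves only its own stage and the next. In addition, each vector variable is restricted to a given convex set associated with its stage.
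\end{definition}

\subsection{Min-Max Feedback MPC}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\in\cW,
\end{equation}
with measured state $x_t\in\R^n$ and input $u_t\in\R^m$. We write $z=(x,u)$. An invertible matrix $H$ fixes the units through the ball $\cB=\{z\mid\|Hz\|\le1\}$. The constraints are $z_t\in\cY_t$ for all $t\ge0$, where $\cY_t=\cY_f$ for $t\ge N\ge1$.

\begin{assumption}\label{as:main}
The pair $(A,B)$ is stabilizable, and $\cW$ is compact and convex with $0\in\cW$. All $\cY_t$ are closed convex subsets of $\cB$. The set $\cY_f$ is nonempty and robustly invariant: for all $(x,u)\in\cY_f$ and $w\in\cW$, there is a $u'$ with $(Ax+Bu+w,u')\in\cY_f$. The costs $l_0,\dots,l_N:\R^{n+m}\to\R$ are convex, $1$-Lipschitz for the norm $\|H\cdot\|$, and bounded by one in absolute value on $\cB$.
\end{assumption}

A \emph{policy} chooses $u_t$ as an arbitrary function of $w_0,\dots,w_{t-1}$. It is \emph{admissible} from $x_0$ if the constraints hold for every disturbance sequence. Min-max MPC minimizes the worst-case value of $\sum_{t=0}^Nl_t(z_t)$ over admissible policies.

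We call $z$ \emph{viable} if it starts an infinite undisturbed trajectory in $\cB$. Since $0\in\cW$, all points of $\cY_f$ and all points visited by an admissible policy are viable.

\subsection{System Level Disturbance Reachable Sets}
The predictions in \cite{SLDRS} use \emph{Toeplitz policies}
\begin{equation}\label{eq:toep}
z_t=\bar z_t+\sum_{j=0}^{t-1}\Phi^jw_{t-1-j},\qquad
\Phi^j=\begin{bmatrix}\Phi_e^j\\ \Phi_k^j\end{bmatrix}.
\end{equation}
Here $\bar z$ is an undisturbed trajectory, $\Phi_e^0$ is the identity, and $\Phi_e^{j+1}=A\Phi_e^j+B\Phi_k^j$. The FIR constraint is $\Phi^j=0$ for $j\ge N_F$. The largest state and input SL-DRS are then the two projections of
\begin{equation}\label{eq:F}
\cF=\bigoplus_{j=0}^{N_F-1}\Phi^j\cW .
\end{equation}
Shifting the disturbances in this sum shows that $\cF$ is robustly invariant \cite{SLDRS,ORCI}.

\section{MULTIRATE TUBES}\label{sec:tubes}
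The controller will follow a guide trajectory, which satisfies the constraints exactly and the dynamics approximately. We first identify violations of the dynamics that a linear tube controller can absorb. We then build a convex program that produces guides with only such violations. It treats one time scale at a time and gives each scale its own finite memory, in place of the single FIR horizon of \cite{SLDRS}.

\subsection{Time Scales of a Constrained System}
The next lemma provides $2n$ linear functionals, called \emph{markers}. Each moves at most at unit speed. Its range is also the time scale on which errors in it can be averaged.

\begin{lemma}\label{le:scales}
Let Assumption~\ref{as:main} hold. There are a stabilizing gain $K$, integers $1\le L_1\le\dots\le L_{2n}$, and linear functionals $s_t^j:\R^n\to\R$, all depending only on $A,B,H$, with the following properties. Put
\[
d_t^j(z,w)=s_{t+1}^j(Ax+Bu+w)-s_t^j(x).
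\]
\begin{enumerate}
\item If $z$ is viable, then $|s_t^j(x)|\le L_j$ and $|d_t^j(z,0)|\le1/5$.
\item If $w\in\cW$, then $|d_t^j(0,w)|\le4/5$.
\item Let $e_0=0$ and $e_{t+1}=(A+BK)e_t-\delta_t$, where
\begin{equation}\label{eq:absorb}
\Big|\sum_{t\in I}s^j_{t+1}(\delta_t)\Big|\le\alpha(L_j+|I|)
\end{equation}
for all $j$ and all intervals $I$. Then $(e_t,Ke_t)\in40\cdot9^n\alpha\,\cB$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Coordinates:} The linear quadratic regulator for the cost $\|Hz\|^2$ gives $P\succ0$, $S\succ0$, and a stabilizing $K$ with
\begin{multline*}
\|Hz\|^2+\|P^{1/2}(Ax+Bu)\|^2\\=\|P^{1/2}x\|^2+\|S^{1/2}(u-Kx)\|^2 .
\end{multline*}
Put $v=S^{1/2}(u-Kx)$ and $y=\Gamma x$, where $\Gamma=UP^{1/2}$ and the unitary $U$ makes $F=\Gamma(A+BK)\Gamma^{-1}$ upper triangular. The undisturbed system becomes
\begin{equation}\label{eq:iso}
\begin{bmatrix}y^+\\Hz\end{bmatrix}=\begin{bmatrix}F&G\\C&D\end{bmatrix}\begin{bmatrix}y\\v\end{bmatrix},
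\end{equation}
and this matrix has orthonormal columns.

Write $F_{ii}=\lambda_i\omega_i$ with $0\le\lambda_i<1$ and $|\omega_i|=1$. Put $\sigma_i=(1-\lambda_i^2)^{1/2}$, so that $\sigma_i^2/2\le1-\lambda_i\le\sigma_i^2$. Column $j$ of $C$ has norm at most $\sigma_j$. Row $i$ of $G$ has norm at most $\sigma_i$, because the rows in \eqref{eq:iso} have norm at most one. For $i<j$, orthogonality of columns $i$ and $j$ and the Cauchy--Schwarz inequality give $\lambda_i^2|F_{ij}|^2\le\sigma_i^2(\sigma_j^2-|F_{ij}|^2)$. Hence
\begin{equation}\label{eq:Fij}
|F_{ij}|\le\sigma_i\sigma_j .
\end{equation}

\textit{Viable points:} Along an undisturbed trajectory in $\cB$, the adjoint of \eqref{eq:iso} gives
\[
y_t=F^*y_{t+1}+C^*Hz_t,\quad v_t=G^*y_{t+1}+D^*Hz_t .
\]
The numbers $m_j=\sup_t\sigma_j|y_{t,j}|$ are finite. The first identity and \eqref{eq:Fij} imply $m_j\le2(1+\sum_{i<j}m_i)$. Thus $1+\sum_jm_j\le\kappa$, where $\kappa=3^n$. The second identity gives $\|v_t\|\le\kappa$. Every viable point therefore satisfies
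\begin{equation}\label{eq:speed}
|y_i|\le\kappa/\sigma_i,\qquad|(Fy+Gv)_i-\omega_iy_i|\le2\kappa\sigma_i .
\end{equation}

\textit{Disturbances:} Fix $i$ and $w\in\cW$. Apply $w_t=c_tw$ with $c_t=(1+\operatorname{Re}\omega_i^t)/2\in[0,1]$, and keep the system in $\cY_f$. By \eqref{eq:speed}, the increment of the bounded sequence $\omega_i^{-t}y_{t,i}$ differs from $\omega_i^{-t-1}c_t(\Gamma w)_i$ by at most $2\kappa\sigma_i$. The time average of
\[
c_t\omega_i^{-t}=\tfrac14+\tfrac12\omega_i^{-t}+\tfrac14\omega_i^{-2t}
\]
converges to a real number that is at least $1/4$. Averaging the increments thus gives $|(\Gamma w)_i|\le8\kappa\sigma_i$.

As markers, take the real and imaginary parts of
\[
\omega_i^{-t}(\Gamma x)_i/(10\kappa\sigma_i).
\]
Give both the time scale $\lceil\sigma_i^{-2}\rceil\le2\sigma_i^{-2}$, and sort the markers by time scale. Statements 1) and 2) follow.

\textit{Absorption:} Let $\tau_t=\omega_i^{-t-1}(\Gamma\delta_t)_i/(10\kappa\sigma_i)$. By \eqref{eq:absorb}, its sum over $I$ has modulus at most $2\alpha(2\sigma_i^{-2}+|I|)$. The sequence $(\lambda_i^k)_{k\ge0}$ is an average of indicators of intervals, with weight $(1-\lambda_i)\lambda_i^{l-1}$ on length $l\ge1$. The mean length is at most $2\sigma_i^{-2}$, so
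\[
\Big|\sum_{k<t}\lambda_i^{t-1-k}\tau_k\Big|\le8\alpha\sigma_i^{-2}.
\]
Put $m_i'=\sup_t\sigma_i|(\Gamma e_t)_i|$. Solving the triangular error dynamics from $i=n$ downwards and using \eqref{eq:Fij} yields $m_i'\le80\kappa\alpha+2\sum_{j>i}m_j'$. Consequently,
\[
\|H(e_t,Ke_t)\|=\|C\Gamma e_t\|\le\sum_im_i'\le40\kappa^2\alpha .
\]
\end{proof}

\subsection{Marker Games and Tests}
We now keep only the speeds and ranges of the markers. The resulting class of problems is closed under the two reductions below.

\begin{definition}[Marker game]
A game of length $T\ge1$ with integer time scales $1\le L_1\le\dots\le L_q$ consists of:
\begin{itemize}
\item convex move sets $\cG_0,\dots,\cG_T$;
\item linear markers $s_t^j$, with $|s_t^j|\le L_j$ on $\cG_t$;
\item for $t<T$, increments $d_t^j(g,w)$ and payoffs $a_t(g,w)$, linear in $(g,w)$ and with values in $[-1,1]$ on $\cG_t\times\cW$;
\item an affine budget $\beta$ on $\cG_T$.
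\end{itemize}
A strategy chooses $g_t\in\cG_t$ as a function of $w_0,\dots,w_{t-1}$. Its \emph{defects} are
\[
\tau_t^j=s_{t+1}^j(g_{t+1})-s_t^j(g_t)-d_t^j(g_t,w_t).
\]
It has \emph{error} $\alpha$ if, for all disturbances, all $j\le q$, and all intervals $I\subseteq[0,T)$,
\begin{subequations}
\begin{align}
\Big|\sum_{t\in I}\tau_t^j\Big|&\le\alpha\big(\min\{L_j,T\}+|I|\big),\label{eq:err1}\\
\sum_{t<T}a_t(g_t,w_t)&\le\beta(g_T)+\alpha T.\label{eq:err2}
\end{align}
\end{subequations}
A strategy with error zero is \emph{exact}.
\end{definition}

\begin{definition}[Test]
A test is a finite system of linear inequalities and memberships $g\in\cG_t$, in move variables and scalar variables. The inequalities do not depend on the sets $\cG_t$, and the constant term of $\beta$ enters them only additively. The test has error $\alpha$ if it is
\begin{itemize}
\item \emph{complete:} it is feasible whenever an exact strategy exists;
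\item \emph{sound:} each feasible point yields a strategy with error $\alpha$.
\end{itemize}
\end{definition}

Tests can be nested. Suppose that a move set is cut out by additional linear inequalities whose right-hand sides are affine in the variables of an enclosing test. Suppose the constant term of the budget is also affine in these variables. Then all additional constraints are jointly linear.

From now on, $\eta\le1/2$ is the reciprocal of an integer. A game with $q\ge1$ markers is \emph{short} if $T\le3L_q/\eta^2$.

\subsection{Cutting a Game into Windows}
The first reduction gives the guide a finite memory. It solves overlapping short games and fades slowly from one to the next.

\begin{lemma}\label{le:cut}
Let $\alpha\ge\eta$. If all short games with $q$ markers have tests with error $\alpha$, then all games with $q$ markers have tests with error $5\alpha$.
\end{lemma}

\begin{proof}
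Put $h=L_q/\eta$ and assume $T>3h/\eta$. Choose $0=t_0<\dots<t_M=T$ with gaps in $[h/\eta,2h/\eta)$. Window $k$ is the game on $[t_k,\min\{t_{k+1}+h,T\}]$ with the original move sets, markers, and increments. Its payoff is $a_t$ on its \emph{core} $[t_k,t_{k+1})$ and zero afterwards. Its budget is $b_{k+1}-b_k+1$, where $b_1,\dots,b_{M-1}$ are new variables, $b_0=0$, and $b_M$ stands for the function $\beta$ of the last move. All windows are short. The test is the union of their tests.

\textit{Completeness:} Take an exact strategy. Fix the disturbances on the cores $0,\dots,M-2$ successively, each time making the payoff on that core at least its supremum minus one. Let $b_k$ be the payoff accumulated along this history before $t_k$. The continuation of the strategy from the fixed history before $t_k$ is exact for window $k$. For the last window, this follows from \eqref{eq:err2}.

\textit{Soundness:} Run all window strategies on the true disturbances, and denote their moves by $g_t^k$ and their defects by $\tau_t^{j,k}$. Play $g_t=\sum_k\varphi_k(t)g_t^k$. For $k\ge1$, the weight $\varphi_k$ rises linearly from zero to one on $[t_k,t_k+h]$, where $\varphi_{k-1}=1-\varphi_k$. At all other times, the only active window has weight one. Convexity gives $g_t\in\cG_t$, and linearity gives
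\begin{multline*}
\tau_t^j=\sum_k\varphi_k(t)\tau_t^{j,k}\\+\sum_k\big(\varphi_k(t+1)-\varphi_k(t)\big)s_{t+1}^j(g_{t+1}^k).
\end{multline*}
The second sum is at most $2L_j/h\le2\eta$ in absolute value.

Each $\varphi_k$ is unimodal, and hence an average of indicators of intervals. The bound \eqref{eq:err1} therefore also applies to sums weighted by $\varphi_k$. An interval $I$ meets at most $3+\eta|I|/h$ windows, and each step lies in at most two. Thus
\begin{align*}
\Big|\sum_{t\in I}\tau_t^j\Big|&\le\alpha\big((3+\eta|I|/h)L_j+2|I|\big)+2\eta|I|\\
&\le5\alpha(L_j+|I|).
\end{align*}
Since $L_j\le T$, this is \eqref{eq:err1} with error $5\alpha$.

The budgets sum to $\beta(g_T)+M$, and the window errors add at most $2\alpha T$. Fading changes the total payoff by at most $2hM$. Since $(2h+1)M\le3\eta T$, \eqref{eq:err2} holds with error $5\alpha$.
\end{proof}

\subsection{Eliminating the Slowest Marker}
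The second reduction divides a short game into a bounded number of blocks. At each block boundary, it represents the reachable set by one \emph{witness} point per direction. Within a block, the slowest marker and the payoff are replaced by a single linear combination of the two. The controller selects that combination by feedback.

\begin{lemma}\label{le:elim}
Let $q\ge1$ and $\alpha\ge\eta$. If all games with $q-1$ markers have tests with error $\alpha$, then all short games with $q$ markers have tests with error $48\alpha$.
\end{lemma}

\begin{proof}
\textit{Witnesses:} Put $\Lambda=\min\{L_q,T\}$ and $\ell=\max\{1,\lfloor\eta^2\Lambda\rfloor\}$. Then $T/\ell\le6\eta^{-4}$. Choose block boundaries $0=t_0<\dots<t_M=T$ with gaps in $[\ell,2\ell)$.

A vector $v\in\R^{q+1}$ will list the $q$ marker values and the accumulated payoff. Let $\pi v$ denote its last two entries. Put $\ell_j=\min\{L_j,\ell\}$ for $j\le q$ and $\ell_{q+1}=\ell$, and note that $\ell_q=\ell$. Let $\Sigma=\operatorname{diag}(1/\ell_j)$ and $R=12\eta^{-4}$. Let $\Theta$ be an $\eta/(R\sqrt{q+1})$-net of the unit sphere of $\R^{q+1}$, and let $\Xi$ be an $\eta$-net of the unit circle.

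Introduce variables $p_{k,\theta}\in\R^{q+1}$ for $0\le k\le M$ and $\theta\in\Theta$. Let $\cP_k$ be the set of all $v$ with $|v^j|\le L_j$ for $j\le q$ and
\begin{equation}\label{eq:P}
\theta^\top\Sigma(v-p_{k,\theta})\le\eta,\quad\|\Sigma(v-p_{k,\theta})\|_\infty\le R
\end{equation}
for all $\theta\in\Theta$. For every $v\in\cP_k$, there is a convex combination $\bar p$ of the $p_{k,\theta}$ with
\begin{equation}\label{eq:round}
\|\Sigma(v-\bar p)\|\le2\eta .
\end{equation}
Indeed, otherwise some unit vector $f$ satisfies $f^\top\Sigma(v-p_{k,\theta})>2\eta$ for all $\theta$. This contradicts \eqref{eq:P} for the $\theta$ nearest to $f$.

\textit{The test:} Require $p_{0,\theta}^{q+1}=0$. For each $\theta$, introduce a move $g_\theta\in\cG_T$ with
\begin{equation}\label{eq:final}
s_T^j(g_\theta)=p_{M,\theta}^j\ \ (j\le q),\qquad p_{M,\theta}^{q+1}\le\beta(g_\theta).
\end{equation}

If $\ell=1$, every block is a single step and $t_k=k$. For each $k<M$ and each $\theta$, introduce a move $g\in\cG_k$ with $s_k^j(g)=p_{k,\theta}^j$ for $j\le q$, and require
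\begin{equation}\label{eq:one}
p_{k,\theta}+(d_k^1,\dots,d_k^q,a_k)(g,w)\in\cP_{k+1}\quad\forall w\in\cW .
\end{equation}
The support function of $\cW$ turns \eqref{eq:one} into finitely many linear inequalities.

If $\ell\ge2$, add instead, for each $k<M$, $\theta\in\Theta$, and $\xi\in\Xi$, the test of the following game on $[t_k,t_{k+1}]$. It retains markers $1,\dots,q-1$ and their increments.
\begin{itemize}
\item The first move lies in $\cG_{t_k}$ and satisfies $s_{t_k}^j(g)=p_{k,\theta}^j$ for all $j\le q$.
\item The intermediate moves lie in $\cG_t$ and satisfy $|s_t^q(g)-p_{k,\theta}^q|\le2\ell$.
\item The last move is a vector $v\in\cP_{k+1}$ with $\|\pi(v-p_{k,\theta})\|_\infty\le2\ell$. Its markers are $v^1,\dots,v^{q-1}$.
\item The payoff is $\frac12\xi^\top(d_t^q,a_t)$, and the budget is $\frac12\xi^\top\pi(v-p_{k,\theta})$.
\end{itemize}

\textit{Completeness:} Take an exact strategy. Let $\mathcal V_k$ be the set of vectors of marker values and accumulated payoff that it can produce at time $t_k$. The first move is deterministic and all speeds are at most one. Two elements of $\mathcal V_k$ therefore differ by at most $2\min\{L_j,T\}$ in entry $j\le q$, and by at most $2T$ in the last entry. After scaling by $\Sigma$, all these differences are at most $2T/\ell\le R$.

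For each $\theta$, choose a history whose vector maximizes $\theta^\top\Sigma v$ over $\mathcal V_k$ to within $\eta$, and let $p_{k,\theta}$ be this vector. Then $\mathcal V_k\subseteq\cP_k$. The moves made after these histories satisfy \eqref{eq:final} and, if $\ell=1$, \eqref{eq:one}.

If $\ell\ge2$, continue the strategy from the history of $p_{k,\theta}$, and use the resulting element of $\mathcal V_{k+1}$ as the last move. This is exact for the game $(k,\theta,\xi)$ for every $\xi$, with payoff equal to the budget. Hence all added tests are feasible.

\textit{Soundness:} At time $t_k$, the controller holds convex weights $c_{k,\theta}$, which are arbitrary for $k=0$. Put $\bar p_k=\sum_\theta c_{k,\theta}p_{k,\theta}$. During block $k$, it plays the combination with these weights of the moves in \eqref{eq:one} if $\ell=1$, and of the strategies for $(k,\theta,\xi_k)$ if $\ell\ge2$. All these strategies receive the true disturbances. The direction $\xi_k$ is specified below.

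The same combination of the vectors in \eqref{eq:one}, or of the last moves, is a vector $v_{k+1}\in\cP_{k+1}$ that is known at time $t_{k+1}$. The next weights are chosen by \eqref{eq:round} for $v=v_{k+1}$. At time $T$, the controller plays $\sum_\theta c_{M,\theta}g_\theta$. This strategy is causal, its moves lie in the sets $\cG_t$, and
\begin{equation}\label{eq:anchor}
s_{t_k}^j(g_{t_k})=\bar p_k^j,\quad\bar p_0^{q+1}=0,\quad\bar p_M^{q+1}\le\beta(g_T).
\end{equation}

If $\ell=1$, each defect is an entry of $\bar p_{k+1}-v_{k+1}$, and so has modulus at most $2\eta$. Likewise, each payoff exceeds $\bar p_{k+1}^{q+1}-\bar p_k^{q+1}$ by at most $2\eta$. The error is at most $2\eta$. For the rest of the proof, let $\ell\ge2$, so that $\ell\le\eta^2\Lambda$.

\textit{Faster markers:} For $j<q$, the defects are convex combinations of those of the block strategies. The last step of each block has the additional term $\bar p_{k+1}^j-v_{k+1}^j$, of modulus at most $2\eta\ell_j$. A block that shares $i$ steps with $I$ thus contributes at most $4\alpha\ell_j+\alpha i$. At most $2+|I|/\ell$ blocks meet $I$, so
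\[
\Big|\sum_{t\in I}\tau_t^j\Big|\le8\alpha\ell_j+5\alpha|I|.
\]
This suffices because $\ell_j\le\min\{L_j,T\}$.

\textit{Slowest marker and payoff:} Define the mismatch of block $k$ by
\[
\Delta_k=\sum_{t=t_k}^{t_{k+1}-1}(d_t^q,a_t)(g_t,w_t)-\pi(\bar p_{k+1}-\bar p_k).
\]
The restriction on the last move, the budgets of the block games, and \eqref{eq:round} give
\begin{equation}\label{eq:Delta}
\|\Delta_k\|\le8\ell,\qquad\xi_k^\top\Delta_k\le4\alpha\ell+2\eta\ell\le6\alpha\ell .
\end{equation}
Put $\varrho=\ell/\eta\le\eta\Lambda$ and $E_0=0\in\R^2$. Let $E_{k+1}$ be the projection of $E_k+\Delta_k$ onto the disc of radius $\varrho$ about the origin. At time $t_k$, choose $\xi_k\in\Xi$ within $\eta$ of $E_k/\|E_k\|$, or arbitrarily if $E_k=0$. This is the extremal shift rule. By \eqref{eq:Delta}, $E_k^\top\Delta_k\le14\alpha\ell\varrho$, and hence
\[
\|E_k+\Delta_k\|^2\le\varrho^2+(28\alpha+64\eta)\ell\varrho\le(\varrho+46\alpha\ell)^2 .
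\]
Each projection therefore moves its argument by at most $46\alpha\ell$. Telescoping gives, for $k\le k'$,
\begin{equation}\label{eq:tele}
\Big\|\sum_{i=k}^{k'-1}\Delta_i\Big\|\le2\eta\Lambda+46\alpha(t_{k'}-t_k).
\end{equation}
The second entry of \eqref{eq:tele}, together with \eqref{eq:anchor}, proves \eqref{eq:err2} with error $48\alpha$.

By \eqref{eq:anchor}, the defects of marker $q$ over block $k$ sum to minus the first entry of $\Delta_k$. Over a proper initial part of a block, their sum has modulus at most $4\ell$. For $I=[t,t')$, move both $t$ and $t'$ back to the nearest block boundary and apply \eqref{eq:tele}. This yields
\begin{align*}
\Big|\sum_{t\in I}\tau_t^q\Big|&\le8\ell+2\eta\Lambda+46\alpha(|I|+2\ell)\\
&\le46\alpha(\Lambda+|I|),
\end{align*}
which completes the proof.
\end{proof}

\begin{proposition}\label{pr:test}
Let $q\ge1$ and $1/\eta\ge q+1$. Every game with $q$ markers has a test with error $240^q\eta$ and width $\eta^{-O(q^2)}$. The width bound does not depend on the length or on the time scales.
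\end{proposition}

\begin{proof}
For a game without markers, take one move $g_t\in\cG_t$ per time and scalars $b_t$ with
\[
b_0=0,\quad b_{t+1}\ge b_t+\max_{w\in\cW}a_t(g_t,w),\quad b_T\le\beta(g_T).
\]
By linearity, the maximizing $w$ can be chosen independently of $g_t$. The inequalities are therefore linear, and running an exact strategy against these maximizers proves completeness. Playing the $g_t$ in open loop proves soundness with error zero, and hence with error $\eta$. Applying Lemmas~\ref{le:elim} and~\ref{le:cut} once per marker gives the error $240^q\eta$.

It remains to count. At each level, $|\Theta||\Xi|\le\eta^{-O(q)}$. A time instant lies in at most two windows of a game and in at most two blocks of a window. Over all $q$ levels, it thus lies in $\eta^{-O(q^2)}$ games.

Attach each move variable and each running sum to its own time. Attach each witness to the times of its adjacent blocks, and each window budget variable to the times of the two windows that use it. Every inequality then involves only variables attached to one time or to two consecutive times. Each game contributes $\eta^{-O(q)}$ variables and inequalities per time, including those describing the modified move sets. Finally, copy each scalar to all times to which it is attached and equate consecutive copies. This gives the stated width.
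\end{proof}

\section{TUBE-BASED MPC USING MULTIRATE TUBES}\label{sec:mpc}
\subsection{Near-Optimal Min-Max MPC}
Given $\eps\in(0,1)$, put
\begin{equation}\label{eq:eta}
1/\eta=\lceil41\cdot9^n\cdot240^{2n}/\eps\rceil .
\end{equation}
Consider the game of length $N$ with the $2n$ markers and increments of Lemma~\ref{le:scales}. Its moves at time $t$ are the pairs $(z,\gamma)$ that satisfy
\begin{subequations}\label{eq:moves}
\begin{gather}
z\in\cY_t,\quad l_t(z)\le\gamma,\quad x=x_0\ \text{ if }t=0,\label{eq:data}\\
\gamma\le1,\quad|s_t^j(x)|\le L_j,\quad|d_t^j(z,0)|\le\tfrac15\ \ \forall j .\label{eq:valid}
\end{gather}
\end{subequations}
The payoff is $\gamma$, and the budget is $J-\gamma$, evaluated at the last move. By \eqref{eq:valid} and statement 2) of Lemma~\ref{le:scales}, this is a marker game. The \emph{multirate tube-MPC} problem is
\begin{equation}\label{eq:mpc}
\begin{aligned}
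\min\ \ &J\\
\text{s.t. }\ &\text{the test of Proposition~\ref{pr:test} for this game holds,}
\end{aligned}
\end{equation}
where the minimization is over $J$ and all variables of the test. We call its feasible points \emph{multirate tubes}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:main} hold. Problem \eqref{eq:mpc} is convex and has width
\[
r\le(2^n/\eps)^{cn^2}
\]
for an absolute constant $c$. The data $x_0$, $\cY_t$, and $l_t$ enter only through at most $r$ copies of \eqref{eq:data} per stage. Moreover:
\begin{enumerate}
\item If some admissible policy from $x_0$ has worst-case cost at most $J$, then \eqref{eq:mpc} has a feasible point with objective $J$.
\item Every feasible point with objective $J$ yields a policy from $x_0$ such that, for all disturbance sequences,
\begin{gather*}
z_t\in\cY_t\oplus\eps\cB\quad\text{for all }t\ge0,\\
\sum_{t=0}^Nl_t(z_t)\le J+\eps(N+1),
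\end{gather*}
and the distance from $z_t$ to $\cY_f$ tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Convexity and the dependence on the data follow from the definition of a test. The width follows from Proposition~\ref{pr:test} with $q=2n$ and from \eqref{eq:eta}.

For 1), let the strategy play $(z_t,l_t(z_t))$, where $z_t$ is generated by the admissible policy. Every $z_t$ is viable, so \eqref{eq:valid} holds by Lemma~\ref{le:scales}. The defects vanish by \eqref{eq:sys}, and the budget is met. The strategy is exact, so the test is feasible.

For 2), Proposition~\ref{pr:test} provides a strategy $(\hat z_t,\gamma_t)$ with error $\alpha=240^{2n}\eta$. This is the guide. After time $N$, extend it inside $\cY_f$ according to \eqref{eq:sys} with the true disturbances. Apply the input
\begin{equation}\label{eq:law}
u_t=\hat u_t+K(x_t-\hat x_t).
\end{equation}
The error $e_t=x_t-\hat x_t$ satisfies $e_0=0$ and $e_{t+1}=(A+BK)e_t-\delta_t$, where
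\[
\delta_t=\hat x_{t+1}-A\hat x_t-B\hat u_t-w_t .
\]
We have $s_{t+1}^j(\delta_t)=\tau_t^j$ for $t<N$ and $\delta_t=0$ for $t\ge N$. Thus \eqref{eq:err1} implies \eqref{eq:absorb}, and Lemma~\ref{le:scales} gives
\[
z_t-\hat z_t\in40\cdot9^n\alpha\,\cB\subseteq\eps\cB .
\]
Since $\hat z_t\in\cY_t$, the constraint bound follows. By \eqref{eq:err2}, $\sum_{t=0}^N\gamma_t\le J+\alpha N$. Lipschitz continuity then bounds the cost by $J+41\cdot9^n\alpha(N+1)\le J+\eps(N+1)$. Finally, $e_t\to0$ because $K$ is stabilizing and $\delta_t$ is eventually zero.
\end{proof}

For polytopic constraints and piecewise affine costs, \eqref{eq:mpc} is a linear program. It has the stagewise structure of nominal MPC, for which an interior-point iteration takes a number of operations linear in $N$ \cite{Rao}. The set $\cW$ enters only through support function values, so its numbers of vertices and facets do not affect the size.

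\begin{remark}
Unless $\mathrm P=\mathrm{NP}$, no linear program with properties 1) and 2) can be constructed in time polynomial in the size of the data and in $1/\eps$ when $n$ varies. For a graph on $n$ vertices, take $A=0$, $B=0$, $\cW=[-1,1]^n$, and one input per edge. Let $\cY_1$ require $\|x\|_\infty\le1$, $u_{ij}\ge|x_i-x_j|$, and $\sum u_{ij}\le2k$. Let all other $\cY_t$ equal $\cW\times\{0\}$. An admissible policy from the origin exists exactly when the maximum cut is at most the integer $k$. An inverse polynomial $\eps$ distinguishes the two cases. A related hardness result for exact invariance is given in \cite{coNP}.
\end{remark}

\subsection{Exact Constraint Satisfaction and Region of Attraction}
We now return to the constant polytopic constraints $\cY=\cX\times\mathcal U$ of \cite{SLDRS}. Choose $H$ and $\rho>0$ with $\rho\cB\subseteq\cY\subseteq\cB$. If $\cY$ is symmetric, John's theorem allows $\rho=(n+m)^{-1/2}$. Suppose that the SL-DRS leave a margin $\mu\in(0,1)$, that is,
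\begin{equation}\label{eq:margin}
\cF\subseteq(1-\mu)\cY .
\end{equation}
Let $\cC_N$ be the set of states from which some policy respects $\cY$ and ensures $z_N\in\cF$. Let $\cC_\infty$ be the set of states from which some policy respects $\cY$ forever. This is the maximal robust control invariant set.

\begin{corollary}\label{co:roa}
Assume \eqref{eq:margin}, and let $\cW$ and the costs be as in Assumption~\ref{as:main}. For $\nu\in(0,1)$, pose \eqref{eq:mpc} with $\cY_t=(1-\mu\nu)\cY$ for $t<N$, $\cY_f=\cF$, and $\eps=\mu\nu\rho$. The resulting policy satisfies $z_t\in\cY$ for all $t$. The set $\cX_N$ of feasible initial states obeys
\[
(1-\nu)\,\cC_N\subseteq\cX_N\subseteq\cC_\infty ,
\]
and $(1-\nu)^2\cC_\infty\subseteq\cX_N$ for all sufficiently large $N$. The width is bounded in terms of $n$, $\mu$, $\nu$, and $\rho$ alone.
\end{corollary}

\begin{proof}
The existence of FIR responses implies stabilizability. Safety and the right inclusion follow from Theorem~\ref{th:main}, because $\cF\subseteq(1-\mu\nu)\cY$ and $(1-\mu\nu)\cY\oplus\eps\cB\subseteq\cY$.

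Let $z_t^F\in\cF$ be the response \eqref{eq:toep} with $\bar z=0$. If $z_t^*$ is a policy certifying $x_0\in\cC_N$, then $(1-\nu)z_t^*+\nu z_t^F$ is a policy from $(1-\nu)x_0$. It stays in $(1-\mu\nu)\cY$ and lies in $\cF$ at time $N$. Theorem~\ref{th:main} gives the left inclusion.

For the last inclusion, it suffices to show $(1-\nu)\cC_\infty\subseteq\cC_N$ for large $N$. Let $z_t^*$ certify $x_0\in\cC_\infty$, and let $\varphi_t$ decrease linearly from $1-\nu$ to zero in $M$ steps and then remain zero. The sequence $\varphi_tz_t^*+(1-\varphi_t)z_t^F$ lies in $(1-\mu\nu)\cY$. It violates \eqref{eq:sys} only during the first $M$ steps, by the causally known amounts
\[
(\varphi_{t+1}-\varphi_t)(x_{t+1}^*-x_{t+1}^F).
\]
These are $O(1/M)$, uniformly in $x_0$ and in the disturbances. Subtracting their FIR response restores the dynamics. For large $M$, this correction lies in $\mu\nu\cY$, and it vanishes from time $M+N_F$ on.
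\end{proof}

\begin{remark}
The problem of Corollary~\ref{co:roa} can be solved again at any time. If it is feasible, the new policy is adopted, and otherwise the previous one is continued. Each of these policies is safe for all future times, so the closed loop is safe. We do not claim that \eqref{eq:mpc} itself is recursively feasible or that this receding horizon loop is input-to-state stable.
\end{remark}

\section{COMPARISON TO TOEPLITZ TUBES}\label{sec:toep}
Toeplitz tubes admit no analogue of Corollary~\ref{co:roa}. In the worst case over all dimensions, optimizing them online guarantees no more than using the offline tube $\cF$.

\begin{proposition}\label{pr:toep}
Let $\mu\in(0,1)$.
\begin{enumerate}
\item Under \eqref{eq:margin}, every state in $\mu\,\cC_N$ has an FIR Toeplitz policy that respects $\cY$ and whose nominal trajectory reaches the origin in $N+N_F$ steps.
\item For each integer $k\ge1$, there is a single-input system with $k+4$ states, box constraints, and a scalar disturbance that satisfies \eqref{eq:margin} and has the following property. Some $x_0$ belongs to $\cC_N$ for all $N\ge k+\lceil1/\mu\rceil+2$, but no Toeplitz policy from $cx_0$ respects $\cY$ if $c>\mu+2/k$.
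\end{enumerate}
\end{proposition}

\begin{proof}
For 1), take $x_0\in\cC_N$. The undisturbed trajectory of a certifying policy reaches some $\sum_j\Phi^jw_j'\in\cF$ at time $N$. Continue it by $\sum_j\Phi^{j+i}w_j'\in\cF$ at time $N+i$, which vanishes for $i=N_F$. Take $\mu$ times this trajectory as $\bar z$ in \eqref{eq:toep}. Then $z_t\in\mu\cY\oplus\cF\subseteq\cY$.

For 2), use the states $\chi$, $f^+$, $f^-$, and $p^0,\dots,p^k$, with
\begin{gather*}
\chi_{t+1}=\chi_t+u_t+w_t,\qquad f^\pm_{t+1}=u_t\pm p_t^0,\\
p_{t+1}^i=p_t^{i+1}\ \ (i<k),\qquad p_{t+1}^k=0 .
\end{gather*}
Let $|w_t|\le1-\mu$. Impose $|\chi|\le2$, and bound the input and all other states by one in absolute value. The feedback $u=-\chi$ makes the closed loop nilpotent, and its responses satisfy \eqref{eq:margin}. Let $x_0$ have $p^k=1$ and all other entries zero. From $cx_0$ with $c\ge0$, the constraints on $f^\pm_{k+1}$ force
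\begin{equation}\label{eq:pause}
|u_k|\le1-c .
\end{equation}

For $c=1$, apply $u_t=-w_{t-1}$ with $w_{-1}=0$, except that $u_k=0$. With $h=\lceil1/\mu\rceil$, add $-w_{k-1}/h$ to each of the next $h$ inputs. Then $|\chi_t|\le2$ and $|u_t|\le(1-\mu)(1+\mu)\le1$, and all other constraints hold. From time $k+h+2$ on, the trajectory equals the FIR response from the origin. Hence $x_0\in\cC_N$.

Now consider a Toeplitz policy that is safe from $cx_0$. Let $\psi_j$ and $\phi_j$ be the responses of $\chi$ and $u$ to the disturbance, so that $\psi_0=1$ and $\psi_{j+1}=\psi_j+\phi_j$. The constraint on $\chi_k$ gives $(1-\mu)\sum_{j<k}|\psi_j|\le2$. Some $j<k$ thus has $(1-\mu)|\psi_j|\le2/k$. Together with \eqref{eq:pause}, this yields
\[
1-c\ge(1-\mu)\sum_{i<k}|\phi_i|\ge(1-\mu)|1-\psi_j|\ge1-\mu-\frac2k .
\]
\end{proof}

The example isolates what the Toeplitz structure gives up. Its input tube can only grow along the prediction, so it cannot release the actuator for a single later step. A multirate tube can do so, and its size is still linear in the horizon.

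\section{CONCLUSIONS}\label{sec:con}
For linear time-invariant systems with additive disturbances that satisfy Assumption~\ref{as:main}, min-max MPC over all causal policies can be approximated by a convex program of size linear in the horizon. The number of state-input pairs per stage is bounded in terms of the state dimension and the accuracy alone. The construction gives each time scale its own finite memory and links the scales by scalar budgets. When the SL-DRS leave a margin, it yields exact constraint satisfaction on almost the entire optimal region of attraction, whereas Toeplitz tubes can lose all but the fraction given by that margin. We have not determined the smallest possible width, nor whether the result extends to time-varying dynamics or to parametric uncertainty.

\begin{thebibliography}{99}
\bibitem{Scokaert} P. O. M. Scokaert and D. Q. Mayne, ``Min-max feedback model predictive control for constrained linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 43, no. 8, 1998.
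\bibitem{Chisci} L. Chisci, J. A. Rossiter, and G. Zappa, ``Systems with persistent disturbances: Predictive control with restricted constraints,'' \emph{Automatica}, vol. 37, no. 7, 2001.
\bibitem{Mayne} D. Q. Mayne, M. M. Seron, and S. V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol. 41, no. 2, 2005.
\bibitem{Goulart} P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, ``Optimization over state feedback policies for robust control with constraints,'' \emph{Automatica}, vol. 42, no. 4, 2006.
\bibitem{PTMPC} S. V. Rakovi\'c, B. Kouvaritakis, M. Cannon, C. Panos, and R. Findeisen, ``Parameterized tube model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 11, 2012.
\bibitem{SLTMPC} J. Sieber, S. Bennani, and M. N. Zeilinger, ``A system level approach to tube-based model predictive control,'' arXiv:2103.02460, 2021.
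\bibitem{SLDRS} J. Sieber, A. Zanelli, S. Bennani, and M. N. Zeilinger, ``System level disturbance reachable sets and their application to tube-based MPC,'' arXiv:2111.03564, 2021.
\bibitem{Striped} D. Mu\~noz-Carpintero, B. Kouvaritakis, and M. Cannon, ``Striped parameterized tube model predictive control,'' \emph{Automatica}, vol. 67, 2016.
\bibitem{Schildbach} G. Schildbach, ``Deadbeat robust model predictive control: Robustness without computing robust invariant sets,'' arXiv:2311.06880, 2023.
\bibitem{Filter} J. Sieber, A. Didier, and M. N. Zeilinger, ``Computationally efficient system level tube-MPC for uncertain systems,'' arXiv:2406.12573, 2024.
\bibitem{BIP} D. Bertsimas, D. A. Iancu, and P. A. Parrilo, ``Optimality of affine policies in multistage robust optimization,'' \emph{Math. Oper. Res.}, vol. 35, no. 2, 2010.
\bibitem{CCTMPC} M. E. Villanueva, M. A. M\"uller, and B. Houska, ``Configuration-constrained tube MPC,'' \emph{Automatica}, vol. 163, 2024.
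\bibitem{RDDP} A. Georghiou, A. Tsoukalas, and W. Wiesemann, ``Robust dual dynamic programming,'' \emph{Oper. Res.}, vol. 67, no. 3, 2019.
\bibitem{Lan} G. Lan, ``Complexity of stochastic dual dynamic programming,'' \emph{Math. Program.}, vol. 191, 2022.
\bibitem{ZhangSun} S. Zhang and X. A. Sun, ``Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization,'' \emph{Math. Program.}, vol. 196, 2022.
\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{Blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, no. 1, 1956.
\bibitem{Gaitsgory} V. Gaitsgory, ``Limit Hamilton--Jacobi--Isaacs equations for singularly perturbed zero-sum differential games,'' \emph{J. Math. Anal. Appl.}, vol. 202, 1996.
\bibitem{TIB} A. P. Mullhaupt and K. S. Riedel, ``Fast adaptive identification of stable innovation filters,'' \emph{IEEE Trans. Signal Process.}, vol. 45, no. 10, 1997.
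\bibitem{ORCI} S. V. Rakovi\'c, E. C. Kerrigan, D. Q. Mayne, and K. I. Kouramas, ``Optimized robust control invariance for linear discrete-time systems: Theoretical foundations,'' \emph{Automatica}, vol. 43, no. 5, 2007.
\bibitem{Rao} C. V. Rao, S. J. Wright, and J. B. Rawlings, ``Application of interior-point methods to model predictive control,'' \emph{J. Optim. Theory Appl.}, vol. 99, no. 3, 1998.
\bibitem{coNP} M. E. Villanueva and B. Houska, ``Verifying control invariance of H-polytopes is coNP-complete,'' arXiv:2610.36773, 2026.
\end{thebibliography}

\end{document}
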